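# A HYBRID PROXIMAL POINT ALGORITHM CAN FAIL FOR PROPERLY QUASIMONOTONE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Wang studied the hybrid proximal point algorithm of Mashreghi and Nasri without weak continuity, assuming pseudomonotonicity or one of two strengthenings of proper quasimonotonicity. We show that proper quasimonotonicity itself is not enough. We construct a properly quasimonotone variational inequality in $\ell^2$, with a dual solution and an arbitrarily small Lipschitz constant, on which the exact algorithm converges weakly to a nonsolution. Its iterates eventually stay in a ball at positive distance from the solution set. We also show that, for exact steps, bounded parameters and continuous properly quasimonotone mappings in Hilbert space, this is impossible if a dual solution satisfies infinitely many of the cuts strictly.

*Key words and phrases:* Proximal point algorithm, Proper quasimonotonicity, Variational inequality, Equilibrium problem, Counterexample.

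## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. For $f:K\times K\to\mathbb R$, the equilibrium problem asks for $x^*\in K$ with $f(x^*,y)\ge0$ for all $y\in K$. When $f(x,y)=\langle F(x),y-x\rangle$, it is the variational inequality

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in K.\tag{1.1}$$

We write $S$ for its solution set. A *dual solution* is a point $z\in K$ with $\langle F(y),z-y\rangle\le0$ for all $y\in K$, and $S^d$ denotes the set of these points.

Solodov and Svaiter [13] made the proximal point method strongly convergent by projecting the initial point onto the intersection of two half-spaces; see also [3]. Following Iusem and Nasri [8], Mashreghi and Nasri [11] applied this device to nonmonotone equilibrium problems in Banach spaces, under weak upper semicontinuity of $f(\cdot,y)$. Tang and Wang [14] state that this continuity can be omitted if $f$ is undermonotone and has one of three properties: pseudomonotonicity (A3), or the variants A4′ and A4\* of proper quasimonotonicity (A4). Condition A4 is defined in [14], but the convergence theorems there do not cover it.

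Under A4 the set $S$ need not be convex, so the natural question is whether the algorithm approaches any solution at all. Related results suggest that it should. For continuous $F$ in finite dimensions, $S^d\ne\emptyset$ suffices for several projection methods (see, for example, [5]). In Hilbert space there are convergence results for quasimonotone mappings under weak continuity [10], and demiclosedness can be avoided by storing all previous half-spaces [2].

The contributions of this paper are the following.

(i) The answer is negative, even for Lipschitz variational inequalities in $\ell^2$ with $S^d\ne\emptyset$ and exact steps. The regularization parameter may exceed the Lipschitz constant by any prescribed factor (Theorem 4.1).

(ii) For continuous properly quasimonotone $F$, exact steps and bounded parameters, such a failure forces each dual solution to lie on the boundaries of all but finitely many cuts (Theorem 5.1). In this setting the strict inequality in A4′ restores strong convergence (Corollary 5.1).

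Our example has $S\neq S^d$. We do not decide the pseudomonotone case; see Remark 5.1.

## 2. Preliminaries

**Definition 2.1.** Following [14], a mapping $F:K\to\mathcal H$ satisfies

- **A2-F**, with constant $\theta$, if $\langle F(x)-F(y),x-y\rangle\ge-\theta\|x-y\|^2$ on $K$;
- **A4-F** (proper quasimonotonicity), if $\min_i\langle F(x_i),y-x_i\rangle\le0$ for every convex combination $y=\sum_{i=1}^n\lambda_ix_i$ of points of $K$;
- **A4′-F**, if moreover the inequality is strict when $n\ge2$, the $x_i$ are distinct and all $\lambda_i>0$.

The next result is a consequence of Ky Fan's intersection lemma.

**Proposition 2.1.** [6, 9]. *Let $F$ be continuous and satisfy A4-F. Then $\langle F(x),y-x\rangle>0$ implies $\langle F(y),x-y\rangle\le0$. Moreover, the variational inequality for $F$ has a solution on every nonempty bounded closed convex subset of $K$.*

We will prescribe the length and the direction of $F$ separately.

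**Proposition 2.2.** *Let $\nu$ be a unit vector field on the part of $K$ covered by a family of closed balls, and let $\chi:K\to[0,\infty)$ be $\kappa$-Lipschitz. Suppose that*

(a) *$\nu$ is $(1/t)$-Lipschitz on $B\cap K$ for each ball $B$ of the family, where $t$ is its radius;*

(b) *if $\chi(x)>0$, then $\chi(x)\le\kappa\operatorname{dist}(x,\mathcal H\setminus B)$ for some ball $B$ of the family.*

*Then $F=\chi\nu$, extended by zero, is $3\kappa$-Lipschitz on $K$.*

*Proof.* It suffices to consider $0<\chi(x)\le\chi(x')$. Then
$$\|F(x)-F(x')\|\le\kappa\|x-x'\|+\chi(x)\|\nu(x)-\nu(x')\|.$$
Take $B$ as in (b). If $x'\in B$, use $\chi(x)\le\kappa t$ and (a). Otherwise use $\chi(x)\le\kappa\|x-x'\|$. ∎

## 3. Algorithm

With $g=\frac12\|\cdot\|^2$ and zero errors, Algorithm 5.1 of [14] takes the following form.

**Algorithm 3.1.**

*Step 0.* Choose the initial iterate $a\in K$.

*Step j.* Given $x^j$ and $\gamma_j>0$, find $\tilde x^j\in K$ such that $v^j=\gamma_j(x^j-\tilde x^j)$ satisfies
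$$\langle v^j,y-\tilde x^j\rangle\le\langle F(\tilde x^j),y-\tilde x^j\rangle,\quad\forall y\in K.\tag{3.1}$$
Stop if $v^j=0$. Otherwise put $w_j(y)=\langle a-x^j,y-x^j\rangle$ and
$$H_j=\{y:\langle v^j,y-\tilde x^j\rangle\le0\},\qquad W_j=\{y:w_j(y)\le0\}.$$
Let $x^{j+1}$ be the projection of $a$ onto $K\cap H_j\cap W_j$.

We call $H_j$ a *cut*. If $F$ is $\theta$-Lipschitz and $\gamma_j>\theta$, then (3.1) has a unique solution.

**Proposition 3.1.** *Let $F$ be continuous, $S^d\ne\emptyset$ and $\sup\gamma_j<\infty$, and let the run be infinite. Then:*

(a) *$K\cap H_j\cap W_j\subset W_{j+1}$ and $S^d\subset H_j\cap W_j$;*

(b) *$r_j=\|x^j-a\|$ increases strictly to a finite limit $r$;*

(c) *$x^j-\tilde x^j\to0$, and all strong cluster points belong to $S$.*

*Proof.* The first inclusion is the projection inequality, and the second follows by (3.1) and induction. Hence $r_j\le\operatorname{dist}(a,S^d)$. Since $\tilde x^j$ is the projection of $x^j$ onto $H_j$,
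$$0<\|x^j-\tilde x^j\|^2\le\|x^j-x^{j+1}\|^2\le r_{j+1}^2-r_j^2.$$
This gives (b) and $v^j\to0$. Passing to the limit in (3.1) completes (c). ∎

Most of our cuts will pass through $0$. Call a pair of distinct points $(x^j,x^{j+1})$ *admissible* if
$$\langle a,x^j\rangle=\|x^j\|^2,\qquad\langle a,x^{j+1}\rangle=\|x^{j+1}\|^2=\langle x^j,x^{j+1}\rangle.$$
Then $w_j$ and $w_{j+1}$ are linear, and both vanish at $x^{j+1}$.

**Proposition 3.2.** *Let $(x^j,x^{j+1})$ be admissible, and let $h_j$ be a linear functional with*
$$w_{j+1}=\alpha w_j+\beta h_j,\qquad\alpha\ge0,\ \beta>0.\tag{3.2}$$
*Put*
$$v^j=h_j(x^j)\,\nabla h_j/\|\nabla h_j\|^2,\qquad\tilde x^j=x^j-v^j.\tag{3.3}$$
*If $\tilde x^j,x^{j+1}\in K$ and $F(\tilde x^j)=v^j$, these points form a step of Algorithm 3.1 with $\gamma_j=1$.*

*Proof.* We have $\beta h_j(x^j)=\|x^j-x^{j+1}\|^2>0$, so $H_j=\{h_j\le0\}$. Both $h_j$ and $w_j$ vanish at $x^{j+1}$. Thus (3.2) is the optimality condition for projecting $a$ onto $H_j\cap W_j$. ∎

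Admissible pairs are easy to find in a chart. Let $a\neq0$, $Z(y)=\langle a,y\rangle$ and $\Gamma=\{Z=\|a\|^2\}$. For $X\in\Gamma$ put $x(X)=\|a\|^2X/\|X\|^2$. Then $Z(x(X))=\|x(X)\|^2$ and
$$\langle a-x(X),Y\rangle=\frac{\|a\|^2}{\|X\|^2}\langle a-X,Y-X\rangle,\quad\forall Y\in\Gamma.\tag{3.4}$$
So $(x(X),x(X'))$ is admissible whenever $X'\ne X$ and $X'-X\perp X-a$.

## 4. Divergence Analysis

**Theorem 4.1.** *For every $\theta\in(0,1)$ there are a closed convex set $K\subset\ell^2$, a point $a\in K$ and a mapping $F:K\to\ell^2$ with the following properties.*

(a) *$F$ is $\theta$-Lipschitz and satisfies A4-F, and $0\in S^d$.*

(b) *Algorithm 3.1, started at $a$ with $\gamma_j\equiv1$, generates an infinite sequence which converges weakly and has no strongly convergent subsequence.*

(c) *For all large $j$, the points $x^j$ and $\tilde x^j$ lie in a fixed closed ball at positive distance from $S$.*

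The idea is as follows. If $v^j$ is almost opposite to $a-x^j$, then $H_j\cap W_j$ is a thin wedge, and tiny values of $F$ can steer the iterates along a path of infinite length. The difficulty is to reach this position without violating A4-F. We do so with a cycle of cuts in which two proximal points are antipodal. Their cancellation in convex combinations breaks the cycle.

*Proof.* Put $\kappa=\theta/3$. We choose constants $T,L,\eta,M,R$ in this order, with $\eta$ small and the others large. Positive constants $c,C$, and those in $O(\cdot)$, may depend on $\kappa,T,L$ but not on $\eta,M,R$. The parameters in Steps 4 and 5 are chosen after $R$. We shift indices so that $a$ has a negative index. The closed ball with centre $\tilde x^j$ and radius $\|v^j\|/\kappa$ is denoted by $B_j$.

**Step 1. Five cuts.** Write $\ell^2=\mathbb Re_0\oplus E$, with $e_0$ a unit vector, and let $\pi$ be the orthogonal projection onto $E$. Choose $x^2,\dots,x^6\in E$ with Gram matrix
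$$(G_{ij})_{i,j=2}^6=\begin{pmatrix}10^8&10^6&0&-30000&-200\\10^6&10^6&10^4&-200&-1\\0&10^4&10^4&100&0.99\\-30000&-200&100&100&1\\-200&-1&0.99&1&1\end{pmatrix}.$$
After scaling to unit diagonal, this matrix is strictly diagonally dominant. So the vectors exist and are independent. In their span $E_0$ take $a_0$ with $\langle a_0,x^j\rangle=G_{jj}$, and set $a=a_0+Re_0$. The pairs $(x^j,x^{j+1})$, $2\le j\le5$, are admissible.

We use the auxiliary norm
$$|y|=\|\pi y\|+|Z(y)|,$$
which satisfies $c\|y\|\le|y|\le CR\|y\|$. Closeness of linear functionals refers to its dual norm.

Put $h_1=w_2$ and
$$h_j=w_j+\beta_j(w_{j+1}-w_j),\qquad 2\le j\le5,$$
with $\beta_j=100/99$ for $j\ne4$. Define $\tilde x^j$ by (3.3). Since $\nabla h_j=a+O(1)$, we have $\|v^j\|=O(1/R)$. Also, uniformly for $\beta_4\in[1,2]$,
$$w_2(\tilde x^4)\to10^4(1-0.99\beta_4)\quad\text{as }R\to\infty.$$
By continuity we can choose $\beta_4=\beta_4(R)\to100/99$ so that $h_1(\tilde x^4)=0$. Set
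$$\tilde x^1=-\tilde x^4.$$

Condition (3.2) holds because $\beta_j>1$. As $R\to\infty$ we have $Z(\tilde x^j)\to0$, and hence $w_i(\tilde x^j)\to-G_{ij}$. Also $w_i(x^6)=1-G_{i6}$. This gives the following limits.

| | $\tilde x^2$ | $\tilde x^3$ | $\tilde x^4$ | $\tilde x^5$ | $x^6$ |
|---|---|---|---|---|---|
| $h_1$ | $-10^8$ | $-10^6$ | $0$ | $30000$ | $201$ |
| $99h_2$ | $0$ | $-99\cdot10^6$ | $-10^6$ | $-10^4$ | $-1$ |
| $99h_3$ | $10^6$ | $0$ | $-99\cdot10^4$ | $-10200$ | $-1$ |
| $99h_4$ | $3\cdot10^6$ | $30000$ | $0$ | $-9900$ | $-0.01$ |
| $99h_5$ | $-10^4$ | $-100$ | $1$ | $0$ | $0$ |
| $-w_6$ | $-200$ | $-1$ | $0.99$ | $1$ | $0$ |

**Step 2. The initial steps and the set $K$.** Put
$$v^1=T\,\nabla h_1/\|\nabla h_1\|^2,\qquad x^1=\tilde x^1+v^1,\qquad\phi(y)=\langle a-x^1,y\rangle.$$
As $R\to\infty$, we have $\phi(\tilde x^1)\to-10^4$ and $\phi(x^1)\to T-10^4$. Choose $T$ so large that, for large $R$, $\phi(x^1)>T/2$, while $\phi<T/4$ on $B_2,\dots,B_5$ and on $\{|y-x^6|\le1\}$. In particular $x^2\in W_1$. Since $x^2$ is the projection of $a$ onto $H_1=\{h_1\le0\}$, it is the correct successor of $x^1$.

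Divide $[a,x^1]$ into equal steps whose length differs from $\|v^1\|$ by at most $\kappa\|v^1\|$. Take the division points as the iterates $x^j$, $j\le1$, with $\tilde x^j=x^{j+1}$ for $j\le0$. For these indices $H_j\subset W_j$, and the projection of $a$ onto $H_j$ is $x^{j+1}$.

Along this segment $\phi$ has slope of order $R$. Therefore
$$\text{each }B_j,\ j\le1,\text{ that meets }\{\phi\le T/2\}\text{ lies within }\|\cdot\|\text{-distance }O(1/R)\text{ of }\tilde x^1.\tag{4.1}$$

Let $u_2,\dots,u_6$ be the functionals that vanish on $E_0^\perp$ and are dual to the basis $\pi\tilde x^2,\dots,\pi\tilde x^5,x^6$ of $E_0$. Put
$$u_1=-u_4,\qquad k_j=1-u_j,\qquad\zeta=Z-Z(\tilde x^4)u_4+u_2+u_3+u_5.$$
The functionals $u_j$, $\zeta$ and $h_1,\dots,h_5$ have bounded dual norms. Define
$$K=\big\{y:\ |y-u_4(y)\tilde x^4|\le L\zeta(y),\quad h_j(y)+Lk_j(y)\ge0\ \ (j=2,3,5)\big\}.\tag{4.2}$$

Both sides of the first constraint vanish at $0$ and $\pm\tilde x^4$. At $x^1,\dots,x^6,\tilde x^2,\tilde x^3,\tilde x^5$, the value of $\zeta$ has a positive limit. For $j=2,3,5$, we have $k_j\to1$ at all these points except $\tilde x^j$ and $x^j$. At $\tilde x^j$ we have $h_j=k_j=0$, and at $x^j$ we have $h_j\to G_{jj}$ and $k_j\to0$. Finally, $\pi a$ is fixed and $Z(a)\to\infty$.

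So, for large $L$ and then large $R$, the set $K$ contains all these points and $[a,x^1]$. For small $\eta$ it also contains
$$\mathcal U=\{y:|y-x^6|<\eta\}.$$
The sets $\bigcup_{j\le1}B_j,B_2,\dots,B_5,\mathcal U$ are pairwise disjoint.

**Step 3. Directions on the first balls.** To each $x\in K$ in one of the balls we assign an affine function $c_x$ with $c_x(x)=0$, and we put $\nu(x)=\nabla c_x/\|\nabla c_x\|$.

For $i=1,4$ let
$$b^i_x(y)=u_i(x)h_i(y)-h_i(x)u_i(y)+M\big[k_i(x)\zeta(y)-\zeta(x)k_i(y)\big].\tag{4.3}$$
This is affine in each of $x$ and $y$, and vanishes for $x=y$. On $B_4$ take $c_x=b^4_x$. On $B_j$, $j\le1$, take
$$c_x(y)=(1-\sigma(x))\,b^1_x(y)+\sigma(x)\big(\phi(y)-\phi(x)\big),$$
where $\sigma(x)=\min\{1,\max\{0,4\phi(x)/T-1\}\}$.

For $j=2,3,5$ put $d_j^+=1+Mk_j$. Put $d_2^-=u_2$, $d_3^-=u_3$ and
$$d_5^-=d:=-w_6+\varepsilon Z,$$
where $\varepsilon\in(0,1/R]$ will be fixed in Step 4. On $B_j$ take
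$$q_j(x)=h_j(x)/d_j^\pm(x),\qquad c_x=h_j-q_j(x)\,d_j^\pm,\tag{4.4}$$
with the sign $+$ if $h_j(x)\ge0$ and the sign $-$ otherwise.

On $B_j$ we have $k_j=O(1/R)$, so $d_j^+=1+O(M/R)$. By (4.2), a point of $B_j\cap K$ with $h_j\le0$ satisfies $|x-\tilde x^j|=O(1/R)$. There $d_j^-\ge1/2$ and $q_j=O(1/R)$. Positivity of the denominators gives
$$q_j(x')\le q_j(x)\ \Longrightarrow\ c_x(x')\le0.\tag{4.5}$$

In all cases $c_x(0)\le0$ and $\nu(\tilde x^j)=v^j/\|v^j\|$.

We check condition (a) of Proposition 2.2. If $\sigma\equiv1$ on a ball, then $\nu$ is constant there. On the part in $K$ of any other ball, $\nabla c_x=t(x)a+n(x)$ with $1/2\le t(x)\le2$. The functions $t$ and $n$ are bounded and $|\cdot|$-Lipschitz, with constants independent of $R$ and $\varepsilon$. Since $|\cdot|\le CR\|\cdot\|$ and $\|a\|\ge R$, the normalization of $a+n/t$ has a $\|\cdot\|$-Lipschitz constant independent of $R$. The radii are $O(1/R)$, so (a) holds for large $R$.

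**Step 4. Turning the cut.** Identify the plane $\Gamma\cap\operatorname{span}\{a,x^5,x^6\}$ isometrically with $\mathbb C$, so that $a$ corresponds to $0$ and $x^6=x(\rho)$ with $\rho>0$. The functional $h_5$ vanishes at $x^6$, is positive at $a$, and is not proportional to $w_6$. After choosing the orientation, we have on this plane
$$w_6(Y)=b_0(\rho-\operatorname{Re}Y),\qquad h_5(Y)=b_1(\rho-\operatorname{Re}Y)-b_2\operatorname{Im}Y,$$
with $b_0,b_1,b_2>0$.

The common zero of $h_5$ and $d$ is
$$Y_0=\rho+\varepsilon\|a\|^2b_0^{-1}(-1+\mathrm ib_1/b_2),$$
which has modulus less than $\rho$ for small $\varepsilon$. Put $s=-h_5/d$. As $\varepsilon\to0$, the function $t\mapsto s(\rho e^{\mathrm i\varepsilon t})$ tends to $b_2\rho t/\|a\|^2$ in $C^1$ on bounded intervals.

We can therefore fix $\varepsilon$ and an arc of the circle of radius $\rho$, starting at $\rho$, with the following properties. On the arc, $d>0$ and $s$ increases with positive derivative from $0$ to $3$. Its image under $x(\cdot)$ lies in $\mathcal U$, and the tangents of that image make angles less than $\pi/4$ with each other.

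For small $\delta>0$ put
$$X^j=\rho(1+\mathrm i\delta)^{j-6},\qquad x^j=x(X^j),\qquad s_j=s(X^j),\qquad6\le j\le N,$$
where $N$ is the first index with $s_N\ge2$. Consecutive pairs are admissible. As $\delta\to0$, the polygon and its edge directions approach the arc and its tangents. So the $s_j$ increase strictly, and the vectors $\Delta_j=x^j-x^{j+1}$ make angles less than $\pi/3$ with each other.

For $6\le j<N$ put $h_j=h_5+s_{j+1}d$, and define $\tilde x^j$ by (3.3). The functionals $w_j,w_{j+1},h_j$ vanish at $X^{j+1}$, and their gradients lie in $\operatorname{span}\{a,x^5,x^6\}$. They are therefore dependent. At $Y_0$ we have $h_j=0$ and $w_j,w_{j+1}>0$. At $X^j$ we have $w_j=0$ and $h_j,w_{j+1}>0$. Hence (3.2) holds with $\alpha,\beta>0$.

The vector $v^j$ is a smooth function of $(X^j,\delta)$ that vanishes for $\delta=0$. Thus its size and its Lipschitz constant in $X^j$ tend to $0$ with $\delta$. For small $\delta$ we obtain $B_j\subset\mathcal U$ and
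$$\|v^i-v^j\|\le\kappa\|\tilde x^i-\tilde x^j\|,\qquad6\le i,j<N.\tag{4.6}$$

On these balls define $q_5$ and $c_x$ by (4.4) with $j=5$. Both denominators are positive near the image of the arc, and $\nu$ is Lipschitz there. So, for small $\delta$, condition (a) of Proposition 2.2 holds and $q_5\ge-3$ on these balls. Also (4.5) remains valid, $c_x(0)\le0$, and $c_{\tilde x^j}=h_j$.

*Claim.* There is $s'<s_N$ such that $\inf_\Omega w_N>0$, where
$$\Omega=\{x\in K\cap(B_5\cup\dots\cup B_{N-1}):q_5(x)\le-s'\}.$$

Take $s'>7/4$. For small $\delta$, only balls $B_j$ with $j\ge6$ and $s_{j+1}\ge3/2$ can meet $\Omega$. For these, $\nabla h_j=(1-s_{j+1})a+O(1)$. Since $\langle a,\Delta_j\rangle=\langle x^j,\Delta_j\rangle$, we get
$$\|v^j\|=h_j(\Delta_j)/\|\nabla h_j\|\le C\|\Delta_j\|/R.$$
Thus $\|x-x^j\|\le\|\Delta_j\|/4$ on $B_j$. By the bound on the angles,
$$\langle\Delta_{N-1},x\rangle=\langle\Delta_{N-1},x-x^N\rangle\ge\tfrac14\|\Delta_{N-1}\|\|\Delta_j\|,\qquad x\in B_j.$$

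In (3.2) for $j=N-1$ we have $\alpha>1$, because $h_{N-1}(a)<0<w_{N-1}(a)<w_N(a)$. That identity can be written as
$$(\alpha-1)w_N=\alpha\langle\Delta_{N-1},\cdot\rangle-\beta h_{N-1}.$$
On $\Omega$ we have $h_{N-1}\le(s_N-s')d$. Taking $s'$ close to $s_N$ proves the claim.

Since $q_5(x^N)=-s_N$ and $w_N(x^N)=0$, the claim shows that $x^N$ lies in none of the balls $B_j$, $j<N$.

**Step 5. The tail.** Let $B_*\subset\mathcal U$ be a closed ball with centre $x^N$ and small radius $t_*$. We take it disjoint from the earlier balls, with $d>0$ and $q_5<-s'$ on it.

Write $X^N=a+\rho_N\omega_N$, with $\omega_N$ a unit vector. Take orthonormal vectors $f_1,f_2,\dots$ orthogonal to $a$ and $\omega_N$, and a small $\xi\in(0,t_*)$. Consider the path on the unit sphere which follows a great circle from $\omega_N$ to $\cos\xi\,\omega_N+\sin\xi\,f_1$, and then the arcs
$$\cos\xi\,\omega_N+\sin\xi\,(\cos t\,f_i+\sin t\,f_{i+1}),\qquad0\le t\le\pi/2,\quad i=1,2,\dots$$
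Let $\omega_{j+1}$ follow $\omega_j$ on this path at arc length $\xi/(j-N+1)$. Put
$$\rho_{j+1}=\rho_j/\langle\omega_j,\omega_{j+1}\rangle,\qquad X^j=a+\rho_j\omega_j,\qquad x^j=x(X^j).$$

Consecutive pairs are admissible. The arc lengths are square summable, so $\rho_j$ increases strictly to a finite limit, which tends to $\rho_N$ as $\xi\to0$. For small $\xi$, all $x^j$ with $j\ge N$ lie within $t_*/4$ of $x^N$.

The arc lengths are not summable, so $\omega_j\rightharpoonup\cos\xi\,\omega_N$, while $\|\omega_j\|=1$. Hence $\{x^j\}$ converges weakly and has no strongly convergent subsequence. In particular, each of these points has a positive distance $\delta_j$ from the others.

For $j\ge N$ put
$$h_j=-w_j+\mu_j(w_{j+1}-w_j),\qquad\mu_j>0.$$
Then (3.2) holds. Define $\tilde x^j$ by (3.3). As $\mu_j\to0$, we have $h_j\to-w_j$ and $v^j\to0$. We require $\|v^j\|\le\kappa\min\{\delta_j,t_*\}/4$.

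Write $X(x)=\|a\|^2x/Z(x)$ and $\tilde X^j=X(\tilde x^j)$. By (3.4), a positive multiple of the gradient of $h_j|_\Gamma$ equals $\tilde X^j-a+p_j$, where $p_j\to0$ as $\mu_j\to0$. Take smooth bump functions $\varphi_j$ on $\Gamma$ with disjoint supports, with $\varphi_j=1$ near $X^j$, and set
$$\psi(X)=\tfrac12\|X-a\|^2+\sum_{j\ge N}\varphi_j(X)\langle p_j,X-\tilde X^j\rangle.$$
Choose $\mu_j$ so small that $\varphi_j=1$ near $\tilde X^j$ and the $j$th summand has $C^2$ norm at most $2^{-j}\xi$. Then $\psi$ is convex and $\nabla\psi$ is $2$-Lipschitz.

On $B_*$ define the linear functionals
$$c_x(y)=\frac{\|a\|^2}{\|X^N\|^2}\Big\langle\nabla\psi(X(x)),\ y-\frac{Z(y)}{Z(x)}\,x\Big\rangle,$$
and define $\nu$ as before. Then $c_{\tilde x^j}$ is a positive multiple of $h_j$, and convexity of $\psi$ gives
$$\psi(X(x'))\le\psi(X(x))\ \Longrightarrow\ c_x(x')\le0,\qquad x,x'\in B_*.\tag{4.7}$$

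By (3.4), $c_x\to-w_N$ uniformly on $B_*$ as $t_*\to0$, and the Lipschitz constant of $\nu$ stays bounded. So for small $t_*$, condition (a) of Proposition 2.2 holds on $B_*$. Moreover $c_x$ is within $O(\eta)$ of $-w_6$, and by the claim
$$c_x<0\ \text{ on }\Omega,\qquad x\in B_*.\tag{4.8}$$

**Step 6. The mapping.** Let $\chi$ be the maximum of $0$ and the two functions
$$\max_{j<N}\big(\|v^j\|-\kappa\|x-\tilde x^j\|\big),\qquad\min\Big\{\kappa(t_*-\|x-x^N\|),\ \inf_{j\ge N}\big(\|v^j\|+\kappa\|x-\tilde x^j\|\big)\Big\}.$$
These are extension formulas of McShane's type [12]. The choice of step lengths in Step 2, inequality (4.6), the bounds in Step 5 and the disjointness of the regions give $\chi(\tilde x^j)=\|v^j\|$ for all $j$.

By Proposition 2.2, applied to $B_*$ and the $B_j$ with $j<N$, the mapping $F=\chi\nu$ is $\theta$-Lipschitz on $K$. Since $F(\tilde x^j)=v^j$, our sequence is the unique run of the algorithm. This proves (b).

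The sequence $\{\tilde x^j\}$ has no strong cluster point, so $\chi>0$ on $\operatorname{int}B_*\subset K$. Hence $\operatorname{int}B_*$ contains no solution. The concentric ball of radius $t_*/2$ gives (c). Also $0\in S^d$, because $c_x(0)\le0$ for every $x$.

**Step 7. Proper quasimonotonicity.** Suppose that A4-F fails. Then there is a finite convex combination $y=\sum\lambda_xx$, with positive weights, such that $F(x)\ne0$ and $c_x(y)>0$ for each of its points $x$.

No point has $\sigma(x)=1$. Otherwise the point with the largest value of $\phi$ would satisfy $c_x(y)\le0$.

Divide the points into groups. Group 1 consists of the points in $\bigcup_{j\le1}B_j$. For $i=2,3,4$, group $i$ consists of the points in $B_i$. Group 5 contains the rest. Let $\lambda_i$ be the total weight of group $i$ and, if it is nonempty, let $y_i$ be its barycentre. By (4.1) and the choice of $\mathcal U$,
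$$|y_i|\le C,\qquad k_i(y_l)\ge1/2\quad(l\ne i).$$

*Each nonempty group has an affine function $c_i$ with*
$$c_i(y)>0\ge c_i(y_i).\tag{4.9}$$

For $i=2,3$, take $c_x$ at a point maximizing $q_i$, and use (4.5).

For $i=4$, take $c_4=b^4_{y_4}$, since (4.3) is affine in $x$.

For $i=1$, take $c_1=b^1_{y_1}$. To check (4.9), divide each inequality $c_x(y)>0$ by $1-\sigma(x)$ and sum with weights $\lambda_x$. The terms in addition to $\lambda_1c_1(y)$ add up to
$$\sum_{x\text{ in group }1}\ \sum_{x'}\lambda_x\lambda_{x'}\frac{\sigma(x)}{1-\sigma(x)}\big(\phi(x')-\phi(x)\big).$$
The terms with $x'$ outside group 1 are nonpositive, by the choice of $T$. The others have a nonpositive sum, because $\sigma/(1-\sigma)$ is a nondecreasing function of $\phi$.

For $i=5$, suppose first that the group has no point in $B_*$, or has a point with $q_5\ge-s'$. Take $c_x$ at a point maximizing $q_5$. It is nonpositive on the whole group, as in (4.5). In the remaining case the points outside $B_*$ lie in $\Omega$. Take $c_x$ at a point of $B_*$ maximizing $\psi(X(x))$, and use (4.7) and (4.8).

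*Every barycentre is near a column point of the table, its antipode, or the segment $[\tilde x^5,x^6]$.* Suppose that $\zeta(y_i)\ge\eta$ for $i=1$ or $4$, or that $q_i\ge\eta$ at a point of group $i\in\{2,3,5\}$. Then (4.3) and (4.4) give
$$c_i(y_l)\le C-M\eta/2<0\qquad(l\ne i)$$
for large $M$ and then large $R$. This contradicts (4.9). Consequently, in the norm $|\cdot|$, the point $y_i$ is within $O(\eta)$ of $\tilde x^i$ for $i\le4$, and $y_5$ is within $O(\eta)$ of $[\tilde x^5,x^6]$.

Drop the terms $-M\zeta(y_i)k_i$ and $-q_id_i^+$ where they occur; they are nonpositive at the other barycentres. We find that at those barycentres $c_i$ is bounded above by a linear functional $\hat c_i$. For $i\le4$ it is within $O(\eta)$ of $h_i$. For $i=5$ it is within $O(\eta)$ of $-w_6$, or of $h_5-sw_6$ for some $s\in[0,3]$.

Merge groups 2 and 3 into group 0. Use the functions of group 2 if it is nonempty, and those of group 3 otherwise. For small $\eta$, the table shows that (4.9) holds for $i=0$, and that
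$$\hat c_1(y_0),\ \ \hat c_4(y_5),\ \ \hat c_0(y_4),\ \ \hat c_0(y_5),\ \ \hat c_5(y_1),\ \ \hat c_5(y_0)\ \le\ -c\tag{4.10}$$
whenever the groups concerned are nonempty. Likewise $\hat c_0(\tilde x^4)\le-c$ and $\hat c_5(\tilde x^1)\le-c$.

If $\lambda_1=0$, the first nonempty group in the order $0,4,5$ contradicts (4.9). If $\lambda_4=0$, the same is true for the order $5,1,0$. So $\lambda_1,\lambda_4>0$.

Put $m=\zeta(y_1)+\zeta(y_4)\le2\eta$. Both $h_1$ and $h_4$ vanish at $\tilde x^4$, so (4.2) bounds their absolute values on $K$ by $C\zeta$. Also $k_1(y_4),k_4(y_1)\ge1$, while $k_1(y_1)$ and $k_4(y_4)$ are $O(1/R)$. Thus (4.3) gives
$$c_1(y_4)\le Cm-M\zeta(y_1),\qquad c_4(y_1)\le Cm-M\zeta(y_4).$$
From $c_1(y)>0$, $c_4(y)>0$ and (4.10) we obtain
$$c\lambda_0<C\lambda_5+\lambda_4\big(Cm-M\zeta(y_1)\big),\tag{4.11}$$
$$c\lambda_5<C\lambda_0+\lambda_1\big(Cm-M\zeta(y_4)\big).\tag{4.12}$$

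Let $\tau=u_4(\lambda_1y_1+\lambda_4y_4)$. Then $\tau=\lambda_4-\lambda_1+O(1/R)(\lambda_1+\lambda_4)$, and by (4.2)
$$|\lambda_1y_1+\lambda_4y_4-\tau\tilde x^4|\le L(\lambda_1+\lambda_4)m.$$
These relations and (4.10)–(4.12) are symmetric under exchanging the indices $(1,0)$ with $(4,5)$. So we may assume $\tau\ge0$, which gives $\lambda_1\le2\lambda_4$.

We claim that $\lambda_0+\lambda_5\le C\lambda_1m$. If $\lambda_0=0$, this follows from (4.12). If $\lambda_0>0$, then $c_0(y)>0$ yields
$$\tau+\lambda_5\le C(\lambda_1+\lambda_4)m.$$
For small $\eta$ this implies $\lambda_4\le2\lambda_1$, and hence $\lambda_5\le C\lambda_1m$. Now (4.11) gives the same bound for $\lambda_0$.

Finally, divide (4.11) by $\lambda_4$ and (4.12) by $\lambda_1$, and add. The result is $0<(C-M)m$, which is false for large $M$. Thus $F$ satisfies A4-F, and (a) is proved. ∎

**Remark 4.1.** The bifunction $f(x,y)=\langle F(x),y-x\rangle$ satisfies P1–P3, A2 and A4 of [14], and $g=\frac12\|\cdot\|^2$ satisfies H1–H5. Hence Theorems 4.4(b),(c) and 5.1(b),(c) of [14] are false with A4 in place of A4′, even if convergence to any solution is accepted. By Theorem 4.1(c), taking Cesàro means does not help. By Proposition 3.1(c), no such example exists in finite dimensions.

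**Remark 4.2.** Paths through successive orthonormal vectors are familiar from Hundal's counterexample [7]. The fields in (4.3) and (4.4) are related to the skew affine and linear-fractional mappings of [4].

## 5. Convergence Analysis

In the example, all cuts with $j\ge1$ pass through the dual solution $0$. We now show that this feature is necessary. Write $C_k$ for the closed convex hull of $\{x^j:j\ge k\}$.

**Theorem 5.1.** *Let $F$ be continuous and satisfy A4-F. Consider an infinite run of Algorithm 3.1 with $\sup\gamma_j<\infty$. If some $z\in S^d$ satisfies $\langle v^j,z-\tilde x^j\rangle<0$ for infinitely many $j$, then $\operatorname{dist}(S,C_k)=0$ for every $k$.*

*Proof.* Suppose that $\operatorname{dist}(S,C_k)>0$. By Proposition 3.1 there is no strong cluster point. So along some subsequence $J$ we have $x^j\rightharpoonup u$ with $\|u-a\|<r$. Along $J$, the functions $w_j$ converge pointwise to
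$$w(y)=r^2-\langle u-a,y-a\rangle.$$

For small $\varepsilon>0$, the set $Q=\{y\in K:\operatorname{dist}(y,C_k)\le\varepsilon\}$ misses $S$, and $w\ge\delta>0$ on $Q$ for some $\delta$. By Proposition 2.1 the variational inequality on $Q$ has a solution $p$. Since $p\notin S$, some $y_0\in K$ satisfies $\langle F(p),y_0-p\rangle<0$.

For a fixed small $t>0$ and all large $j$ we have $(1-t)\tilde x^j+ty_0\in Q$. Thus $\langle F(p),\tilde x^j-p\rangle$ is bounded below by a positive constant for large $j$. By continuity, $\langle F(q),\tilde x^j-q\rangle>0$ for these $j$ and all $q\in K$ in a fixed neighbourhood of $p$. Proposition 2.1 and (3.1) put each such $q$ in $H_j$. Hence there is $s\in(0,1)$ such that, for all large $j$ and all $l$, the cut $H_j$ contains $z$, $p$ and
$$p_l=(1-s)p+sx^l.$$

By Proposition 3.1(a), for large $l$,
$$y\in[z,p]\cup[z,p_l]\ \text{ and }\ w_l(y)\le0\quad\Longrightarrow\quad w(y)\le0.\tag{5.1}$$
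In particular $w_l(p)>0$.

Take a large $j$ with $\langle v^j,z-\tilde x^j\rangle<0$. A point of the open segment $(z,x^j)$ lies in $K\cap H_j\cap W_j\subset W_{j+1}$. Since $w_{j+1}(x^j)>0$, it follows that $w_{j+1}(z)<0$. Then a point of $(z,p)$ lies in $W_{j+1}$, and (5.1) with $w(p)>0$ gives $w(z)<0$.

For large $l\in J$, apply (5.1) to the zero of $w_l$ on $[z,p_l]$. We obtain
$$|w_l(z)|\,w(p_l)\le|w(z)|\,w_l(p_l).$$
Here $w(p_l)\ge(1-s)w(p)+s\delta$ and $w_l(p_l)=(1-s)w_l(p)$. Letting $l\to\infty$ along $J$ gives $s\delta|w(z)|\le0$, a contradiction. ∎

**Corollary 5.1.** *Let $F$ be continuous and satisfy A4′-F, and let $S\ne\emptyset$. Then every infinite run of Algorithm 3.1 with $\sup\gamma_j<\infty$ converges strongly to the solution nearest to $a$.*

*Proof.* Let $z\in S$. With $n=2$, A4′-F gives $\langle F(y),z-y\rangle<0$ for all $y\in K\setminus\{z\}$. So $S=S^d=\{z\}$.

Either $\tilde x^j=z$ infinitely often, or Theorem 5.1 applies by (3.1). In both cases $\|z-a\|\le r$. Since $z\in W_j$,
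$$\|z-x^j\|^2\le\|z-a\|^2-r_j^2\le r^2-r_j^2\to0.\qquad∎$$

**Remark 5.1.** Corollary 5.1 is a special case of what is stated in Theorem 5.1 of [14]. We have proved it because, in (4.9) and (4.13) of that paper, a sequence with nonnegative limit is taken to be eventually nonnegative, which does not follow.

Together, Theorem 4.1 and Corollary 5.1 show that the strict inequality in A4′-F is sufficient for the exact method in Hilbert space and cannot be dropped. Our example is not pseudomonotone, since its zeros include points outside $S^d$. Whether Theorem 4.4 of [14] holds under A3 in full generality is not settled here.
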